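\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\Nat}{\mathsf{N}}
\newcommand{\Bool}{\mathsf{B}}
\newcommand{\ttt}{\mathsf{tt}}
\newcommand{\ff}{\mathsf{ff}}
\newcommand{\A}{\Rightarrow}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\sle}{\sqsubseteq}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\down}{\mathrm{down}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\sel}{\mathsf{sel}}
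\newcommand{\cons}{\mathsf{cons}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\val}{\mathsf{val}}

\title{The expressive power of higher-order dependency pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependency pairs characterize first-order termination. On simply typed
$\la$-terms, static dependency pairs only give a sufficient condition. We
prove that changing the rules cannot make up for the difference: five
terminating rules decide whether a black-box continuous predicate on
infinite bit sequences is satisfiable, and no finite admissible system
without infinite static chains does. We then determine, at every finite
type, the continuous functionals computed by programs defined by cases on
numbers and Booleans. Terminating programs yield exactly the computable
functionals. Programs whose dependency pairs are well-founded over the
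continuous functionals yield exactly Kleene's S1--S9 functionals. If, in
addition, recursive calls contain no bound variable, one gets exactly
G\"odel's T with total minimization.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Consider simply typed $\la$-terms with function symbols. The base types
include $\Nat$ and $\Bool$, with constructors $0,s$ and $\ttt,\ff$, and
$\bar n$ is the $n$-th numeral. A \emph{rule} $f\vec l\to r$ has two sides
of the same type, the $l_i$ are Miller patterns, and the free variables of
$r$ occur in $\vec l$. As in \cite{bla06}, matching is that of Combinatory
Reduction Systems and $\beta$-reduction is an ordinary step: a pattern
$F\vec y$ matches a term $w$, and $F$ is then replaced by $\la\vec y.w$ in
$r$. A system $\cR$ \emph{terminates} if
${\to_{\beta\cR}}={\to_\beta}\cup{\to_\cR}$ is well-founded. The symbols
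heading left-hand sides are \emph{defined}. Each of them has the same
number of arguments in all its rules, called its arity, and at least that
many wherever it occurs in a right-hand side. Rules may overlap and need
not be left-linear.

A \emph{call} of a rule $f\vec l\to r$ is a subterm $g\vec u$ of $r$ where
$g$ is a defined symbol of arity $|\vec u|$. The pair $(f\vec l,g\vec u)$
is a \emph{static dependency pair}. We write $f\vec t\leadsto g\vec v$ if,
for such a pair and some substitution $\sigma$, we have
$\vec t=\vec l\sigma$ and $\vec u\sigma\to_{\beta\cR}^*\vec v$. Here
$\sigma$ also replaces, by arbitrary terms, the variables that $r$ binds
above the call. A \emph{chain} is a $\leadsto$-sequence, and $\cR$ is
\emph{chain-free} if it has no infinite chain.

By \emph{admissible} we mean accessible function passing
\cite[Def.~18]{fk19}, a variant of the condition of \cite{bla06}: for some
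quasi-ordering on base types, each variable of $r$ is reached from some
$l_i$ through abstractions and accessible arguments. All we need to know is
that a rule is admissible for every quasi-ordering if each of its variables
is some $l_i$ or the argument of some $l_i=s\,x$.

\begin{thm}[{\cite[Thm.~32]{fk19}}]\label{thm-dp}
A chain-free admissible system, finite or not, terminates.
\end{thm}

Allowing only minimal or computable chains does not widen this criterion.
If there is no infinite chain of that kind, the proof of the theorem shows
that every term is computable in Tait's sense, so that every chain is of
that kind. (Fuhs and Kop also allow right-hand sides that erase calls by
meta-level $\beta$-reduction. We do not consider these.)

For first-order rules, the converse of Theorem~\ref{thm-dp} holds too
\cite{ag00}. Blanqui \cite{bla06} used Tait's technique to treat
higher-order rules whose calls contain no bound variable, and pointed out
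that this is a serious restriction. Later work
\cite{kisb09,fk19} removes it by letting bound variables take
arbitrary values, as above. The converse then fails: the rules
$f\,0\to g(\la x.f\,x)$ and $g\,F\to F(s\,0)$ terminate, although
$f\,0\leadsto f\,0$. Such examples, however, only show that a particular
set of rules is rejected. They leave open whether these conditions restrict
how one writes a definition, or what one can define.

We prove that they restrict what one can define. First, no finite
chain-free admissible system decides the satisfiability of black-box
continuous predicates on infinite bit sequences
(Theorem~\ref{thm-barrier}), whereas a terminating one does
(Theorem~\ref{thm-search}). So no change of algorithm or auxiliary types,
and no future technique for excluding infinite chains, makes the static
method complete. Second, for programs defined by cases on numbers and
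Booleans, we identify what is lost (Theorem~\ref{thm-main}). At every
finite type, the continuous functionals computed are exactly the following:

\begin{center}
\begin{tabular}{ll}
\hline
programs & functionals\\
\hline
terminating & computable\\
with pairs well-founded over the continuous functionals & Kleene's S1--S9\\
the same, with no bound variable in recursive calls & T with total minimization\\
\hline
\end{tabular}
\end{center}

The three classes on the right are known to be distinct. Tait showed that
the fan functional is not Kleene computable (see \cite{gh77}), and Longley
\cite{lon18} that bar recursion is not definable in T with minimization.
Theorem~\ref{thm-barrier} is inspired by Tait's result but does not follow
from it. Rewriting may be nondeterministic, may get stuck, and may compare
unevaluated terms, and chain-freeness only concerns the terms of the system
itself. Our search algorithm is Berger's \cite{ber90,esc08}, and so is the
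semantic method that we use to prove termination \cite{ber05}. The first
line of the table is a higher-type counterpart of the theorem of Bergstra
and Tucker on first-order rewriting \cite{bt95}. It rests on Normann's
theorem \cite{nor00}, which provides a PCF term but not a terminating
system. The link between S1--S9 and recursive equations goes back to Kleene
\cite{kle59} and Platek \cite{pla66}. The additional difficulty here is
that \emph{every} term must terminate, including those that apply an
auxiliary symbol to meaningless arguments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exhaustive search}

Let $\bB=\{\ttt,\ff\}$. A \emph{table} is a partial map $\tau$ from $\bB^*$
to $\bB$. It is a \emph{decision tree} if its domain, the set of
\emph{leaves}, is finite and contains exactly one prefix of each infinite
sequence. Every continuous predicate on $\bB^\omega$ is given by a decision
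tree. Let $\sat(\tau)$ be $\ttt$ if $\tau$ maps some leaf to $\ttt$, and
$\ff$ otherwise.

Let $p:(\Nat\A\Bool)\A\Bool$ be a symbol not occurring in $\cR$. The
relation $\to_\tau$ is the least relation that contains $\to_{\beta\cR}$,
is closed under contexts, and satisfies
\[
p\,a\to_\tau b\quad\text{if $\tau(w)=b$ and $a\,\bar\imath\to_\tau^*w_i$
for all $i<|w|$.}
\]
The rules may thus apply $p$ to any term, but cannot look inside $p$.

\begin{dfn}[Deciding satisfiability]
$\cR$ \emph{decides satisfiability} if there is a closed term $e$ without
$p$ such that, for all decision trees $\tau$ and $b\in\bB$, we have
$e\,p\to_\tau^*b$ iff $b=\sat(\tau)$.
\end{dfn}

Let $c:\Bool\A\Bool$ be another new symbol, and let
\[
\cR^+=\cR\cup\{p\,\al\to\ff\}\cup\{p\,\al\to c\,(\al\,\bar n)\mid n\in\bN\}.
\]

\begin{lem}\label{lem-plus}
If $\cR$ is admissible and chain-free, then $\cR^+$ terminates.
\end{lem}

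\begin{proof}
$\cR^+$ is admissible and has the same dependency pairs as $\cR$. By
Theorem~\ref{thm-dp}, it suffices to map its chains to chains of $\cR$. Let
$h(p)=\la\al.\ff$, $h(c\,t)=\ff$, and $h(c)=\la x.\ff$ where $c$ is not
applied. Let $h$ commute with the term constructors in all other cases, and
let $\sigma^h=h\circ\sigma$. We have:
\begin{enumerate}
\item[(a)] $h(t)\,h(u)\to_\beta^*h(t\,u)$. Hence, by induction on $t$,
  $h(t)\sigma^h\to_\beta^*h(t\sigma)$.
\item[(b)] $h(l\sigma)=l\sigma^h$ if $l$ is a pattern of $\cR$. Indeed, $l$
  contains neither $p$ nor $c$, and no instantiated part of $l$ is applied
  to anything.
\item[(c)] If $t\to_{\beta\cR^+}t'$, then $h(t)\to_{\beta\cR}^*h(t')$.
\end{enumerate}
For a step at the top, (c) follows from (a) and (b) in the case of $\beta$
and $\cR$. For a new rule, $h(p\,a)\to_\beta\ff=h(t')$. A step below an
applied $c$ does not change the image, and the other contexts are handled
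by (a).

Now assume $f\vec t\leadsto g\vec v$ in $\cR^+$, with $\vec t=\vec l\sigma$
and $\vec u\sigma\to_{\beta\cR^+}^*\vec v$. Then $h(\vec t)=\vec l\sigma^h$
and $\vec u\sigma^h\to_\beta^*h(\vec u\sigma)\to_{\beta\cR}^*h(\vec v)$.
Thus $f\,h(\vec t)\leadsto g\,h(\vec v)$ in $\cR$.
\end{proof}

Fix a \emph{Kleene tree} \cite{kle52}, that is, an infinite, decidable,
prefix-closed set $K\subseteq\bB^*$ with no computable infinite path. Let
$\partial K$ be the set of words outside $K$ whose proper prefixes are all
in $K$. We use the following tables:
\begin{itemize}
\item[--] $\tau_\infty$ maps every word of $\partial K$ to $\ff$;
\item[--] $\tau_k^b$ maps the words of $\partial K$ of length at most $k$
  to $\ff$, and the words of $K$ of length $k$ to $b$.
\end{itemize}
Each $\tau_k^b$ is a decision tree, and $\sat(\tau_k^b)=b$ since $K$ has
words of every length. We write $\to_\infty$ and $\to_k$ for the relations
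given by $\tau_\infty$ and $\tau_k^\ff$.

\begin{lem}\label{lem-limit}
Assume that $\cR$ is finite and $\cR^+$ terminates. For every term $t$ and
all large enough $k$, every $\to_k^*$-reduct of $t$ is a
$\to_\infty^*$-reduct of $t$.
\end{lem}

\begin{proof}
Let $\succ$ be the transitive closure of the union of $\to_{\beta\cR^+}$
and the strict subterm relation. It is well-founded, and we proceed by
induction on $t$ with respect to $\succ$.

Let $\hookrightarrow$ be the reduction relation of $\beta$, $\cR$ and
$p\,\al\to\ff$. It contains every $\to_k$, and it is terminating and
finitely branching. Hence, up to the names of bound variables, only
finitely many terms $p\,a$ occur in $\hookrightarrow^*$-reducts of $t$. It
suffices to prove, for each of them and all large $k$, that if the clause
for $p$ gives $p\,a\to_k\ff$, then $p\,a\to_\infty\ff$. Let
$V_i=\{b\in\bB\mid a\,\bar\imath\to_\infty^*b\}$.
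\begin{itemize}
\item[--] Assume that no $V_i$ is empty. As $\cR$ is finite and $K$ is
  decidable, $\to_\infty$ is recursively enumerable. So there is a
  computable sequence whose $i$-th element is in $V_i$ for all $i$. It is
  not a path of $K$, hence it has a prefix in $\partial K$. Thus
  $p\,a\to_\infty\ff$.
\item[--] Assume that $V_j=\emptyset$. Since
  $p\,a\to_{\cR^+}c\,(a\,\bar\imath)$, we have $t\succ a\,\bar\imath$ for
  all $i$. Take $k>j$ so large that the induction hypothesis applies to
  $a\,\bar0,\ldots,a\,\bar\jmath$. Let $w$ be a leaf justifying
  $p\,a\to_k\ff$. Then $w_i\in V_i$ for all $i<|w|$ with $i\le j$.
  Therefore $|w|\le j<k$, so that $w\in\partial K$, and $w$ justifies
  $p\,a\to_\infty\ff$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm-barrier}
No finite, admissible, chain-free system decides satisfiability.
\end{thm}

\begin{proof}
Assume that such a system does so with the term $e$. Then
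$e\,p\to_k^*\ff$ for all $k$. By Lemmas~\ref{lem-plus} and~\ref{lem-limit},
$e\,p\to_\infty^*\ff$. The derivation of this reduction is finite,
including its side conditions, and so it uses finitely many words of
$\partial K$. For large $k$, it is therefore also a derivation for the tree
$\tau_k^\ttt$. But $\sat(\tau_k^\ttt)=\ttt$.
\end{proof}

Chain-freeness and admissibility are only used to get the termination of
$\cR^+$. The argument therefore applies to every termination criterion that
survives the addition of the new rules. The higher-order recursive path
ordering \cite{jr99} is an example, since it orients them when $p$ is put
above $c,0,s,\ff$ in the precedence.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Terminating programs}

\begin{dfn}[Programs]
A \emph{program} is a finite system over the base types $\Nat$ and $\Bool$,
with left-linear rules of base type, in which each symbol $f$ other than
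$0,s,\ttt,\ff$ has either one rule $f\vec x\to r$, or two rules with
left-hand sides $f\,0\,\vec y$ and $f\,(s\,x)\,\vec y$, or two rules with
left-hand sides $f\,\ttt\,\vec y$ and $f\,\ff\,\vec y$.
\end{dfn}

Programs are orthogonal and admissible. To prove their termination we use a
typed version of Berger's strict model \cite{ber05}. Let $S(\Bool)$ be the
flat domain over $\bB\cup\{*\}$, and $S(\Nat)$ the flat domain over
$\bN\cup\{s^n(*)\mid n\in\bN\}$. Let $S(T\A U)$ be the domain of strict
continuous functions. Valuations $\rho$ never take the value $\bot$.
Application is interpreted by application, and $\I{\la x.t}\rho$ maps
$d\neq\bot$ to $\I{t}\rho[x\mapsto d]$. The defined symbols denote the
least solution of the following equations: $f\vec d$ is $\bot$ if some
$d_i$ is $\bot$; otherwise it is the value of the right-hand side of the
rule that matches $\vec d$, or $*$ if no rule does.

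The \emph{total} elements of base type are those of $\bN$ and $\bB$. A
function is total if it maps total elements to total elements. Every type
has total elements, and so $\bot$ is never total.

\begin{lem}[after \cite{ber05}]\label{lem-berger}
A program whose symbols are all total in $S$ terminates.
\end{lem}

\begin{proof}
Take copies $f_k$ ($k\in\bN$) of each defined symbol $f$, and let $t^k$ be
$t$ with all its defined symbols labelled by $k$. The system of the rules
$f_{k+1}\vec l\to r^k$ is admissible and chain-free, hence terminating.
Interpret $f_k$ by the $k$-th approximant of the least solution, so that
$f_0$ denotes $\bot$. By induction on terms:
\begin{enumerate}
\item[(a)] a term containing some $f_0$ denotes $\bot$;
\item[(b)] if $t$ reduces to $t'$, then $\I{t}\rho\sle\I{t'}\rho$.
\end{enumerate}
For (b), a redex denotes $\bot$ if one of its arguments does, and otherwise
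has the same value as its contractum.

Now let $t$ be an unlabelled term and $\rho$ a total valuation. Then
$\I{t}\rho$ is total. By continuity, $\I{t^k}\rho\neq\bot$ for some $k$. By
(a) and (b), no reduct of $t^k$ contains a symbol $f_0$. So every reduction
from $t$ lifts to a reduction of the same length from $t^k$, and is finite.
\end{proof}

\begin{figure}[ht]
\centering\caption{Exhaustive search, where
$P\cdot b=\la\al.P(\la n.\cons\,n\,b\,\al)$\label{fig-search}}\medskip
\fbox{$\begin{array}{rcl@{\qquad\quad}rcl}
\ex\,P&\to&P\,(\la n.\sel\,n\,P)\\
\sel\,0\,P&\to&\ex\,(P\cdot\ttt)&\cons\,0\,b\,\al&\to&b\\
\sel\,(s\,n)\,P&\to&\sel\,n\,(P\cdot(\sel\,0\,P))&
\cons\,(s\,n)\,b\,\al&\to&\al\,n
\end{array}$}
\end{figure}

\begin{thm}\label{thm-search}
The program of Figure~\ref{fig-search} terminates and decides
satisfiability.
\end{thm}

\begin{proof}
For termination we use Lemma~\ref{lem-berger}. Clearly $\cons$ is total.
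Say that $P\in S((\Nat\A\Bool)\A\Bool)$ has \emph{depth} $k$ if
$P\al\in\bB$ whenever $\al(*)=*$ and $\al(i)\in\bB$ for all $i<k$. Every
total $P$ has some depth. Indeed, for $\gamma\in\bB^\omega$, let $\gamma^k$
map $*$ to $*$, each $i<k$ to $\gamma_i$, and everything else to $\bot$.
The supremum of the $\gamma^k$ is total, so $P\gamma^k\in\bB$ for some $k$.
By K\"onig's lemma, one $k$ works for all $\gamma$, and we conclude by
monotonicity.

If $P$ has depth $k+1$ and $b\in\bB$, then $P\cdot b$ has depth $k$, and
hence also depth $k+1$. Consider the statements:
\begin{itemize}
\item[$(A_k)$] $\ex\,P\in\bB$ for all $P$ of depth $k$;
\item[$(B_k)$] $\sel\,n\,P\in\bB$ for all $n\in\bN$ and $P$ of depth $k+1$.
\end{itemize}
Since $\la n.\sel\,n\,P$ maps $*$ to $*$, $(A_0)$ holds and $(B_k)$ implies
$(A_{k+1})$. By induction on $n$, $(A_k)$ implies $(B_k)$. Thus $\ex$ and
$\sel$ are total.

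We now fix a decision tree $\tau$ and prove that
$\ex\,p\to_\tau^*\sat(\tau)$. For a decision tree $\upsilon$, let
$\upsilon_b$ be its subtree at $b$, or $\upsilon$ itself if $\upsilon$ has
height $0$. Define a sequence $w_\upsilon$ by $w_\upsilon(0)=b$ and
$w_\upsilon(n+1)=w_{\upsilon_b}(n)$, where $b=\sat(\upsilon_\ttt)$. By
induction on the height, $w_\upsilon$ goes through a leaf with value
$\sat(\upsilon)$.

A closed term $P$ \emph{implements} $\upsilon$ if
$P\,a\to_\tau^*\upsilon(w)$ for all leaves $w$ and closed terms $a$ such
that $a\,\bar\imath\to_\tau^*w_i$ for $i<|w|$. The term $p$ implements
$\tau$. If $P$ implements $\upsilon$ and $u\to_\tau^*b$, then $P\cdot u$
implements $\upsilon_b$. The same induction as above, with the height of
$\upsilon$ in place of the depth, now gives
$\ex\,P\to_\tau^*\sat(\upsilon)$ and
$\sel\,\bar n\,P\to_\tau^*w_\upsilon(n)$ whenever $P$ implements
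$\upsilon$.

It remains to exclude the other Boolean. Interpret $p$ in $S$ by the strict
function that returns $\tau(w)$ on the arguments extending a leaf $w$, and
$\bot$ on the others. It is total, so $\I{\ex\,p}\in\bB$. By induction on
derivations, $t\to_\tau t'$ implies $\I{t}\rho\sle\I{t'}\rho$. Hence
$\ex\,p$ reduces to at most one Boolean.
\end{proof}

This program has the infinite chain
$\ex\,P\leadsto\sel\,0\,P\leadsto\ex\,(P\cdot\ttt)\leadsto\cdots$. By
Theorem~\ref{thm-barrier}, every finite admissible system that solves the
same problem has an infinite chain too.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuous functionals}

Let $D$ be Scott's model: $D(\Nat)$ and $D(\Bool)$ are the flat domains
over $\bN$ and $\bB$, and $D(T\A U)$ contains all continuous functions.
Totality is defined as in $S$. Total elements are \emph{equivalent},
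written $d\sim d'$, if they are equal elements of base type, or functions
mapping each total argument to equivalent results. The classes $[d]$ are
the \emph{continuous functionals} of Kleene and Kreisel. They form a type
structure $\cC$. A continuous functional is:
\begin{itemize}
\item[--] \emph{computable} if it is the class of a computable element of
  $D$;
\item[--] \emph{Kleene computable} if it is defined by the schemes S1--S9
  \cite{kle59} interpreted over $\cC$, types being coded by pure types as
  usual;
\item[--] \emph{T$\mu$-computable} if it is in the least class that
  contains the constants of G\"odel's T and is closed under
  $\la$-definition and total minimization. The latter takes $\Phi$ to
  $\la\vec x.\mu n.(\Phi\,n\,\vec x=0)$ when such an $n$ exists for all
  $\vec x$ in $\cC$.
\end{itemize}
Let $U_0=\Nat$ and $U_{j+1}=(U_j\A\Nat)\A\Nat$. We use the following facts
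(see \cite{ln15}, and also \cite[Sect.~2]{esc08} for the first).
\begin{enumerate}
\item[(F1)] Total functions respect $\sim$. If $d$ is total and $d\sle d'$,
  then $d\sim d'$. If $d\sim d'$, then $d\sqcap d'$ is total.
\item[(F2)] In $\cC$, every type is a retract of some $U_m\A\Nat$, by maps
  definable in T.
\item[(F3)] Every computable continuous functional is the class of the
  denotation of a closed PCF term \cite{nor00}.
\item[(F4)] Kleene computations satisfy the recursion theorem and the
  substitution theorem \cite{kle59}. The latter gives, primitive
  recursively in $e$ and $e'$, an index that computes
  $\{e\}(\la\xi.\{e'\}(\xi,\vec a),\vec a)$ whenever the abstraction is
  total and the outer computation converges.
\end{enumerate}

The symbols of a program have their usual least fixpoint denotation in $D$.
The program \emph{computes} $\Phi$ if some symbol denotes a total element
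of class $\Phi$. If all the symbols are total in $D$, then $\cC$ is a model
of the rules and of $\beta$.

\begin{dfn}[Well-founded programs]
Assume that all the symbols of a program are total in $D$. Let
$(f,\vec d)>(g,\vec d')$ if $\vec d=\I{\vec l}\rho$ and
$\vec d'=\I{\vec u}\rho$ for some dependency pair $(f\vec l,g\vec u)$ and
some valuation $\rho$ in $\cC$ of all the variables, including those bound
above the call. The program is \emph{well-founded} if $>$ is.
\end{dfn}

A chain, evaluated under any fixed valuation, is a $>$-sequence. So a
well-founded program is chain-free, and terminates. A call from $f$ to $g$
is \emph{recursive} if $f$ can be reached from $g$ in the call graph. It is
\emph{closed} if it contains no variable bound above it. The condition of
\cite{bla06} requires all calls to be closed.

In right-hand sides we allow definitions by cases on a term $t:\Nat$. Such
a definition, with branches $u$ and $v$, stands for $f\,t\,\vec y$. Here
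$f$ is a new symbol with rules $f\,0\,\vec y\to u$ and
$f\,(s\,x)\,\vec y\to v$, and $\vec y$ are the other free variables of $u$
and $v$. Every term of T can be turned into a program by explicit
definitions $f\vec x\to t$, by cases, and by the rules
\[
R\,0\,i\,u\,v\,\vec x\to u\,\vec x,\qquad
R\,(s\,n)\,i\,u\,v\,\vec x\to R\,n\,(s\,i)\,(v\,i\,u)\,v\,\vec x,
\]
the recursor being $\la n\,u\,v\,\vec x.R\,n\,0\,u\,v\,\vec x$. Adding such
definitions to a program preserves totality in $S$ and in $D$,
well-foundedness, and the closedness of recursive calls. In particular, we
can use primitive recursive functions freely.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Machines}

We now bring PCF terms and Kleene computations to a common form, which is a
variant of nested sequential procedures \cite{ln15}. Fix $m\ge1$. An
\emph{environment} is a family $E$ of elements $E_j(a)\in D(U_j)$, for
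$j\le m$ and $a\in\bN$. We view each $E_j$ as a stack. For $\xi$ of type
$U_j$, $\xi\cdot E$ is obtained by pushing $\xi$ on $E_j$, and $\pop_jE$ by
removing the top of $E_j$. Totality, $\sim$ and $\sqcap$ are taken
componentwise.

\begin{dfn}[Machines]
A \emph{machine} has $\bN$ as its set of states, and an initial state
$q_0$. A state is \emph{final}, \emph{silent}, or a \emph{query} $(j,a)$ of
\emph{level} $j\le m$. This classification and three functions
$\out,\nxt,\down$ are primitive recursive, and $\nxt(q,n)=q$ if $q$ is
final. The maps $\Run$ and $\Ans$, with values in $D(\Nat)$, are the least
solution of
\begin{align*}
\Run(q,E)&=\begin{cases}
\out(q)&\text{if $q$ is final,}\\
\Run(\nxt(q,n),E)&\text{if $q$ is not final and $\Ans(q,E)=n\in\bN$,}\\
\bot&\text{otherwise,}
\end{cases}\\
\Ans(q,E)&=\begin{cases}
E_0(a)&\text{if $q$ is a query $(0,a)$,}\\
E_j(a)\,(\la\xi.\Run(\down(q),\xi\cdot E))&
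  \text{if $q$ is a query $(j,a)$ with $j\ge1$,}\\
0&\text{otherwise.}
\end{cases}
\end{align*}
The machine \emph{realizes} $\Phi:U_m\A\Nat$ if
$\Run(q_0,E)=\Phi([E_m(0)])$ for all total $E$.
\end{dfn}

A pair $(q,E)$ with $E$ total is \emph{sure} if $\Run(q,E')\neq\bot$ for
all $E'\sim E$. If $q$ is not final, its \emph{children} are
$(\nxt(q,\Ans(q,E)),E)$ and, when $q$ is a query of level $j\ge1$, the
pairs $(\down(q),\xi\cdot E)$ with $\xi\in D(U_{j-1})$ total. The next
lemma says that a total computation also converges on the values that it
never needs.

\begin{lem}\label{lem-sure}
If $(q,E)$ is sure, then $\Ans(q,E)$ is a number that depends only on $q$
and the class of $E$, and the children of $(q,E)$ are sure.
\end{lem}

\begin{proof}
Assume that $q$ is not final, and let $E'\sim E$. By (F1),
$E\sqcap E'\sim E$. So $\Ans(q,E\sqcap E')$ is a number $n$ and, by
monotonicity, $\Ans(q,E)=n=\Ans(q,E')$. Moreover,
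$\Run(\nxt(q,n),E')=\Run(q,E')\neq\bot$.

Now let $q$ be a query $(j,a)$ with $j\ge1$, and let $\xi'$ be total. Let
$\Psi=E'_j(a)$. Define $\Psi'(g)$ as $\Psi(g)$ if $g(\xi')\neq\bot$, and as
$\bot$ otherwise. Then $\Psi'$ is continuous and total, and
$\Psi'\sle\Psi$. Replacing this entry of $E'$ by $\Psi'$ thus gives
$E''\sle E'$ with $E''\sim E$. Since $\Ans(q,E'')\neq\bot$, we have
$\Run(\down(q),\xi'\cdot E'')\neq\bot$. By monotonicity,
$\Run(\down(q),\xi'\cdot E')\neq\bot$.
\end{proof}

If a machine realizes $\Phi$, then $(q_0,E)$ is sure for all total $E$. We
call the machine \emph{well-founded} if no such pair starts an infinite
sequence of children. By the lemma, children are well defined on classes of
environments.

\begin{lem}\label{lem-machine}
Every computable $\Phi:U_m\A\Nat$ is realized by a machine. If $\Phi$ is
Kleene computable, it is realized by a well-founded machine.
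\end{lem}

\begin{proof}
Let $M$ be a PCF term given by (F3). States code the PCF terms of type
$\Nat$ over variables $x_{j,a}:U_j$, where $x_{j,a}$ denotes $E_j(a)$. Let
$q_0=M\,x_{m,0}$. Numerals are final. Any other term is $H[t]$ for a unique
call-by-name evaluation context $H$, where one of the following holds.
\begin{itemize}
\item[--] $t$ is a redex. The state is silent, and $\nxt$ contracts $t$.
\item[--] $t=x_{0,a}$. The state is a query $(0,a)$, and
  $\nxt(q,n)=H[\bar n]$.
\item[--] $t=x_{j,a}\,u$. The state is a query $(j,a)$, with
  $\nxt(q,n)=H[\bar n]$ and $\down(q)=u'\,x_{j-1,0}$, where $u'$ is $u$
  with the indices of level $j-1$ shifted by one.
\end{itemize}
We check that $\Run(q,E)=\I{q}E$. Since $H$ is strict, $\I{q}E$ satisfies
the equations of $\Run$, so that $\Run(q,E)\sle\I{q}E$. For the converse,
we follow Plotkin's adequacy proof \cite{plo77}. At type $\Nat$, let
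$d\lhd_Et$ mean $d\sle\Run(t,E)$. At function types, let it mean that
$d\,d'\lhd_{E'}t\,t'$ whenever $E'$ is obtained from $E$ by pushes and
$d'\lhd_{E'}t'$, the indices of $t$ being shifted accordingly. The
constants, abstraction and application are treated as in \cite{plo77}. It
remains to prove $E_j(a)\lhd_Ex_{j,a}$, which we do by induction on $j$.
The case $j=0$ is clear. If $j\ge1$ and $g\lhd_{E'}u$, then
$\xi\lhd_{\xi\cdot E'}x_{j-1,0}$ gives
$g(\xi)\sle\Run(u'\,x_{j-1,0},\xi\cdot E')$ for all $\xi$, and we conclude
by the equation for $\Ans$. Thus $\I{q}E\lhd_Eq$.

Now let $\Phi(\Psi)=\{e\}(\Psi)$ for all $\Psi$ in $\cC$. The arguments of
a subcomputation are numbers, $\Psi$, and objects bound by the scheme S8,
\[
\{e'\}(\Psi',\vec a)=\Psi'(\la\xi.\{e''\}(\xi,\Psi',\vec a)).
\]
They all have types $U_j$ with $j\le m$, so that S7 never applies. A state
codes a stack of pending subcomputations, each argument being given as a
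number or as an address $(j,a)$ in the environment. The scheme S8 is a
query of level at least $1$, and $\down$ starts the computation of $e''$
with an empty stack. A number bound by S8 is read by a query of level $0$.
The other schemes are silent steps.

By induction on a convergent Kleene computation, in any total environment
representing its arguments, the machine reaches its value after finitely
many $\nxt$ steps, and each $\down$ step on the way starts a proper
subcomputation. In the case of S8, the induction hypothesis says that
$\la\xi.\Run(\down(q),\xi\cdot E)$ is total and represents the argument of
$\Psi'$. So the machine realizes $\Phi$ and is well-founded.
\end{proof}

The equations of $\Run$ do not yet give a terminating program, since a term
may start from a pair $(q,E)$ that is not sure. We avoid this by never
trusting a given state. The program receives a \emph{position} $\pi$, that
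is, a word over $\{0,\ldots,m\}$ coded bijectively by a number, and
recomputes the state at that position. The letter $0$ stands for $\nxt$,
and the letter $j\ge1$ for $\down$ at level $j$. Davis \cite{dav56} uses
recomputation for a similar purpose in Turing machines.

\begin{figure}[ht]
\centering\caption{The program of a machine ($1\le j\le m$)
\label{fig-prog}}\medskip
\fbox{$\begin{array}{rcl@{\quad}l}
\st\,\varepsilon\,E&\to&q_0\\
\st\,(\pi0)\,E&\to&\nxt(\st\,\pi\,E,\ \ans\,\pi\,E)\\
\st\,(\pi j)\,E&\to&\down_j(\st\,\pi\,(\pop_{j-1}E))\\[2mm]
\ans\,\pi\,E&\to&E_0\,a&\text{if $\st\,\pi\,E$ is a query $(0,a)$}\\
\ans\,\pi\,E&\to&E_j\,a\,(\la\xi.\val\,(\pi j)\,(\xi\cdot E))&
  \text{if $\st\,\pi\,E$ is a query $(j,a)$}\\
\ans\,\pi\,E&\to&0&\text{otherwise}\\[2mm]
\val\,\pi\,E&\to&\out(\st\,\pi\,E)&\text{if $\st\,\pi\,E$ is final}\\
\val\,\pi\,E&\to&\val\,(\pi0)\,E&\text{otherwise}
\end{array}$}
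\end{figure}

The program is given in Figure~\ref{fig-prog}. There, $E$ stands for $m+1$
arguments $E_j:\Nat\A U_j$. Pushing is defined like $\cons$, and popping
replaces $E_j$ by $\la n.E_j(s\,n)$. The state $\down_j(q)$ is $\down(q)$
if $q$ is a query of level $j$, and a fixed final state otherwise. The
address $a$ is computed from $\st\,\pi\,E$. The conditions, and the
analysis of the last letter of a position, are definitions by cases. We add
a rule $\mathsf{main}\,\Psi\to\val\,\varepsilon\,E$, where $E_m=\la n.\Psi$
and the other stacks are constantly zero.

\begin{lem}\label{lem-total}
If the machine realizes $\Phi$, then all the symbols of its program are
total in $D$ and in $S$, and $\mathsf{main}$ computes $\Phi$.
\end{lem}

\begin{proof}
We treat both models together. We first define continuous maps $e_j$ from
the model at type $U_j$ to $D(U_j)$. For $D$, they are identities, and we
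put $\hat g=g$. For $S$, $e_0$ fixes the numbers and sends the other
elements to $\bot$, and
\[
e_{j+1}(\Psi)(g)=e_0(\Psi(\hat g)),\quad\text{where $\hat g(\bot)=\bot$ and
$\hat g(\eta)=g(e_j\eta)$ for $\eta\neq\bot$.}
\]
By induction on $j$, $e_j$ preserves totality. Let $eE$ be the environment
with entries $e_j(E_j(a))$.

Call $E$ \emph{proper} if each $E_j$ is strict and, in the case of $S$,
different from $\bot$. Let $E$ be proper and let $\eta$ have type $U_j$,
with $\eta\neq\bot$ in the case of $S$. Then $\eta\cdot E$ is proper and
$\pop_j(\eta\cdot E)=E$. Every total $E$ is above a total proper one, so we
only need to consider proper $E$.

Let $\Run^k$ be the $k$-th approximant of $\Run$, and let $\Ans^k$ be
defined from $\Run^k$. We prove by induction on $k$ that, for all $\pi$ and
proper $E$ such that $\st\,\pi\,E$ is a number $q$,
\[
\Run^k(q,eE)\sle\val\,\pi\,E\qquad\text{and}\qquad
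\Ans^k(q,eE)\sle\ans\,\pi\,E.\tag{$*$}
\]
The first inequality is trivial for $k=0$. It implies the second one for
the same $k$. This is clear unless $q$ is a query $(j,a)$ with $j\ge1$. In
that case, let $g=\la\xi.\Run^k(\down(q),\xi\cdot eE)$. Since
$\st\,(\pi j)\,(\eta\cdot E)=\down(q)$, the first inequality gives
$\hat g\sle\la\eta.\val\,(\pi j)\,(\eta\cdot E)$. Hence
$\Ans^k(q,eE)=e_0(E_j(a)(\hat g))\sle\ans\,\pi\,E$.

The two inequalities for $k$ imply the first one for $k+1$. This is clear
if $q$ is final or $\Ans^k(q,eE)=\bot$. Otherwise, $\Ans^k(q,eE)$ is a
number $n$. Then $\ans\,\pi\,E=n$ and $\st\,(\pi0)\,E=\nxt(q,n)$, so that
\[
\Run^{k+1}(q,eE)=\Run^k(\nxt(q,n),eE)\sle\val\,(\pi0)\,E=\val\,\pi\,E.
\]
Thus $(*)$ holds for all $k$, and hence for $\Run$ and $\Ans$.

Next, we prove by induction on $\pi$ that, for all total proper $E$,
$\st\,\pi\,E$ is a number $q$ and $(q,eE)$ is sure. For $\varepsilon$, this
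holds because the machine realizes $\Phi$. For $\pi0$, it follows from
Lemma~\ref{lem-sure} and $(*)$. For $\pi j$, we apply the induction
hypothesis to $\pop_{j-1}E$. The new pair is then a child of a sure pair,
or its state is final.

By $(*)$ and Lemma~\ref{lem-sure}, $\val$ and $\ans$ are total too. The
remaining symbols are primitive recursive, or are defined without recursion
from total symbols. Finally, in $D$, $(*)$ gives
$\mathsf{main}\,\Psi=\Phi([\Psi])$ for all total $\Psi$.
\end{proof}

\begin{lem}\label{lem-wf}
If, moreover, the machine is well-founded, then so is its program.
\end{lem}

\begin{proof}
We work in $\cC$. An infinite $>$-sequence must go through $\st$, $\ans$ or
$\val$ infinitely often. Between two such steps, it only meets symbols
introduced for definitions by cases, and these receive the true values of
the conditions. So it suffices to consider the following steps:
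\begin{itemize}
\item[--] from $\st\,(\pi0)\,E$ to $\st\,\pi\,E$ and $\ans\,\pi\,E$;
\item[--] from $\st\,(\pi j)\,E$ to $\st\,\pi\,(\pop_{j-1}E)$;
\item[--] from $\ans\,\pi\,E$ to $\st\,\pi\,E$ and, if this state is a
  query of level $j\ge1$, to $\val\,(\pi j)\,(\xi\cdot E)$ for all $\xi$;
\item[--] from $\val\,\pi\,E$ to $\st\,\pi\,E$ and, if this state is not
  final, to $\val\,(\pi0)\,E$.
\end{itemize}
Call an expression \emph{good} if it starts no infinite sequence of such
steps. By induction on $\pi$, the pair $(\st\,\pi\,E,E)$ has a final state
or descends from an initial pair. We may therefore use induction on this
pair, with respect to the child relation, to prove:
\begin{center}
if $\st\,\pi\,E$ is good, then $\ans\,\pi\,E$ and $\val\,\pi\,E$ are good.
\end{center}
Let $q=\st\,\pi\,E$. If $q$ is a query of level $j\ge1$, then each
$\st\,(\pi j)\,(\xi\cdot E)$ is good, since its only step leads to
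$\st\,\pi\,E$. By induction hypothesis, $\val\,(\pi j)\,(\xi\cdot E)$ is
good. So $\ans\,\pi\,E$ is good in all cases, and therefore so is
$\st\,(\pi0)\,E$. If $q$ is not final, $\val\,(\pi0)\,E$ is good by
induction hypothesis. Hence $\val\,\pi\,E$ is good.

It now follows by induction on $\pi$ that every $\st\,\pi\,E$ is good, and
thus that every expression is.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definable functionals}

\begin{thm}\label{thm-main}
Let $\Phi$ be a continuous functional of any finite type over $\Nat$ and
$\Bool$.
\begin{enumerate}
\item $\Phi$ is computed by a terminating program iff it is computable.
\item $\Phi$ is computed by a well-founded program iff it is Kleene
  computable.
\item $\Phi$ is computed by a well-founded program whose recursive calls
  are closed iff it is T$\mu$-computable.
\end{enumerate}
\end{thm}

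\begin{proof}
For the ``if'' parts of (1) and (2), we can assume that $\Phi$ has type
$U_m\A\Nat$. Indeed, the maps of (F2) preserve both kinds of computability,
and adding their definitions to a program preserves totality in both models
and well-foundedness.

(1) The denotations of a program in $D$ are computable. Conversely, a
computable $\Phi$ is realized by a machine (Lemma~\ref{lem-machine}). Its
program computes $\Phi$ and is total in $S$ (Lemma~\ref{lem-total}), hence
it terminates (Lemma~\ref{lem-berger}).

(2) The ``if'' part follows from Lemmas~\ref{lem-machine}, \ref{lem-total}
and~\ref{lem-wf}. Conversely, take a well-founded program. By (F4), there
are indices $e_f$ such that $\{e_f\}(\vec d)$ selects the rule
$f\vec l\to r$ matching $\vec d$ and evaluates $r$, using $e_g$ for each
call to $g$, and the substitution theorem for arguments of higher type. We
prove $\{e_f\}(\vec d)=\I{f}\vec d$ by induction on $(f,\vec d)$ with
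respect to $>$. By an inner induction, each subterm $u$ of $r$ evaluates to
the total object $\I{u}\rho$, for every valuation $\rho$ in $\cC$ that
extends the matching one. The only case to consider is a call $g\vec u$.
Its arguments evaluate to $\I{\vec u}\rho$ by the inner hypothesis. Since
$(f,\vec d)>(g,\I{\vec u}\rho)$, the outer hypothesis applies.

(3) For the ``if'' part, we have already treated the definitions of T. For
the total minimization of $\Theta$, let $\Theta'\,n\,\vec x$ be the product
of the $\Theta\,i\,\vec x$ for $i\le n$. Let $f\,n\,\vec x$ rewrite to $n$
if $\Theta'\,n\,\vec x=0$, and to $f\,(s\,n)\,\vec x$ otherwise. For each
$\vec x$, $\Theta'\,n\,\vec x=0$ for all large $n$. So $f$ is total, the
program remains well-founded, its recursive calls are closed, and
$f\,0\,\vec x$ is the required value.

Conversely, consider a strongly connected component of the call graph. By
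induction, assume that the other symbols that it calls are
T$\mu$-computable. For $f$ in the component, we define a functional $f^n$
and a predicate $\ok^n_f$ by simultaneous recursion on $n$. Let $f^0$ be
constant and $\ok^0_f$ be false. Let $f\vec l\to r$ be the rule matching
$\vec d$. For a subterm $u$ of $r$, write $u^n$ for its value when each $g$
of the component is read as $g^n$. We put
\[
f^{n+1}\vec d=r^n,\qquad
\ok^{n+1}_f(\vec d)=\bigwedge\{\ok^n_g(\vec u^{\,n})\mid
g\vec u\text{ is a recursive call of }r\}.
\]
As recursive calls are closed, this is a finite conjunction of terms that
depend only on $n$ and $\vec d$. Hence $f^n$ and $\ok^n_f$ are
T$\mu$-computable, uniformly in $n$.

First, $\ok^n_f(\vec d)$ implies $f^n\vec d=\I{f}\vec d$, by induction on
$n$. Indeed, assume $\ok^{n+1}_f(\vec d)$. Going from the innermost
recursive calls of $r$ outwards, each of them has its true arguments, and
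then its true value by induction hypothesis. So $r^n$ is the true value of
$r$.

Second, $\ok^n_f(\vec d)$ holds for all large $n$, by induction on $>$.
Indeed, for large $n$, the finitely many recursive calls $g\vec u$ of $r$
satisfy $\ok^n_g$ at their true arguments. Going outwards again, and using
the first point, $\vec u^{\,n}$ are these true arguments. So
$\ok^{n+1}_f(\vec d)$ holds.

Therefore $\I{f}\vec d=f^n\vec d$ for the least $n$ such that
$\ok^n_f(\vec d)$, and $\I{f}$ is T$\mu$-computable.
\end{proof}

By \cite{lon18} and \cite{gh77}, the three classes already differ at order
three. Bar recursion is computed by a well-founded program, but by none
whose recursive calls are closed. The fan functional is computed by a
terminating program, but by no well-founded one. Thus, allowing bound
variables in recursive calls strictly increases the power of the method,
and instantiating them arbitrarily keeps it strictly below termination.

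Part (2) concerns well-foundedness over $\cC$, and we do not have an exact
description for the weaker hypothesis that there is no infinite chain of
terms. What we have shown is that chain-free programs compute all the
Kleene computable functionals, and that no finite chain-free admissible
system performs exhaustive search. A criterion that accepts such a search
must take into account the values that bound variables actually receive. It
would be interesting to know whether continuity, as used in
Theorem~\ref{thm-search}, can be made into a dependency pair technique of
that kind.

\begin{thebibliography}{99}
\bibitem{ag00} T.~Arts and J.~Giesl. Termination of term rewriting using
dependency pairs. \emph{Theoretical Computer Science} 236, 2000.
\bibitem{ber90} U.~Berger. \emph{Totale Objekte und Mengen in der
Bereichstheorie}. PhD thesis, Universit\"at M\"unchen, 1990.
\bibitem{ber05} U.~Berger. Strong normalisation for applied lambda calculi.
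\emph{Logical Methods in Computer Science} 1(2:3), 2005.
\bibitem{bt95} J.~A. Bergstra and J.~V. Tucker. Equational specifications,
complete term rewriting systems, and computable and semicomputable
algebras. \emph{Journal of the ACM} 42, 1995.
\bibitem{bla06} F.~Blanqui. Higher-order dependency pairs. \emph{Workshop
on Termination}, 2006. arXiv:1804.08855.
\bibitem{dav56} M.~Davis. A note on universal Turing machines. In
\emph{Automata Studies}, Princeton University Press, 1956.
\bibitem{esc08} M.~Escard\'o. Exhaustible sets in higher-type computation.
\emph{Logical Methods in Computer Science} 4(3), 2008.
\bibitem{fk19} C.~Fuhs and C.~Kop. A static higher-order dependency pair
framework. \emph{ESOP}, 2019. Extended version: arXiv:1902.06733.
\bibitem{gh77} R.~O. Gandy and J.~M.~E. Hyland. Computable and recursively
countable functions of higher type. In \emph{Logic Colloquium 76},
North-Holland, 1977.
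\bibitem{jr99} J.-P. Jouannaud and A.~Rubio. The higher-order recursive
path ordering. \emph{LICS}, 1999.
\bibitem{kle52} S.~C. Kleene. Recursive functions and intuitionistic
mathematics. In \emph{Proceedings of the International Congress of
Mathematicians 1950}, AMS, 1952.
\bibitem{kle59} S.~C. Kleene. Recursive functionals and quantifiers of
finite types I. \emph{Transactions of the AMS} 91, 1959.
\bibitem{kisb09} K.~Kusakari, Y.~Isogai, M.~Sakai and F.~Blanqui. Static
dependency pair method based on strong computability for higher-order
rewrite systems. \emph{IEICE Transactions on Information and Systems}
E92-D, 2009.
\bibitem{lon18} J.~Longley. Bar recursion is not computable via iteration.
arXiv:1804.07277, 2018.
\bibitem{ln15} J.~Longley and D.~Normann. \emph{Higher-Order
Computability}. Springer, 2015.
\bibitem{nor00} D.~Normann. Computability over the partial continuous
functionals. \emph{Journal of Symbolic Logic} 65, 2000.
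\bibitem{pla66} R.~Platek. \emph{Foundations of recursion theory}. PhD
thesis, Stanford University, 1966.
\bibitem{plo77} G.~Plotkin. LCF considered as a programming language.
\emph{Theoretical Computer Science} 5, 1977.
\end{thebibliography}

\end{document}
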